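# Performance Limits of Randomly Assigned Training Sequences in Poisson Cloud RAN under General Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stefanatos and Wunder benchmarked channel estimation in dense cloud radio access networks (CRAN) by an oracle least squares estimator with Gaussian training. This paper bounds what other estimators and training designs can achieve. The remote radio heads (RRHs) form an infinite Poisson process with path loss exponent $\alpha>2$. Each draws its training sequence independently from an arbitrary common distribution. The information received about the individual channels, summed over all RRHs, is shown to average at most $\alpha/2$ nats per training symbol. This gives a lower bound on the total mean squared error for every training length, fading law and estimator. With no noise, finite-variance fading and known RRH distances, complex Gaussian training is asymptotically within a factor $e$ of the bound. Under Rayleigh fading it is asymptotically optimal. The oracle benchmark depends on the fading through one moment, whereas the limit without an oracle involves a logarithmically weighted moment. Under unknown lognormal shadowing of spread $\varsigma\to\infty$, the benchmark is too optimistic by a factor of order $\varsigma^{\alpha-2}$.

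## I. Introduction

Joint transmission in a CRAN requires a user equipment (UE) to estimate its channels to many RRHs from far fewer training symbols than there are RRHs. Path loss makes most of these channels weak, which suggests compressive sensing (CS). Stefanatos and Wunder [1] assessed this idea through an *oracle estimator*, which is told the identities of the strongest RRHs and estimates their channels by least squares (LS). For Gaussian training of length $N_p$ and no noise, they found a total error of order $N_p^{1-\alpha/2}$. It depends on the fading $c$ only through $\mathbb E(|c|^{4/\alpha})$. Their analysis leaves open how much another design could gain, and how much of the performance is due to the oracle.

Existing results cover parts of these questions. Linear estimation in Poisson networks is analyzed in [2], [3]. For Gaussian matrices, the minimum mean squared error (MMSE) is known for independent, identically distributed (i.i.d.) signals at a fixed undersampling ratio [4], [5]. So is the minimax error of the LASSO for power-law signals [6]. None of these is a converse over training designs. The converses in [7] hold for all matrices, but concern i.i.d. sources of finite variance, and those in [8] use a specially constructed signal. The closest precursor of the method used here is due to Jacquet [9], [10]. He showed that, at a single-antenna receiver in a planar Poisson network, the sum of $\ln(1+\mathsf{SIR})$ over all transmitters has mean $\alpha/2$. The idea of differentiating a dilation identity with respect to the density is also his.

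In this paper, Jacquet's identity is extended from signal-to-interference ratios to the mutual informations of arbitrary inputs, sent on random sequences of any length and distribution. The resulting information budget is finite even without noise. It yields a nonasymptotic lower bound on the error of every estimator, which a message passing estimator matches within a factor $e$ under the conditions stated in the abstract.

The bound has three consequences for [1]:

- For circularly symmetric fading, the oracle formula can be improved by at most a factor depending on $\alpha$, even if the oracle is kept.
- For Rayleigh fading with known distances, the exact asymptotic optimum is $\Gamma(2-2/\alpha)^{\alpha/2}$ times that formula.
- Under strong unknown shadowing, no estimator comes close to the formula.

Designs that assign sequences according to the RRH positions are not covered.

*Notation*: Logarithms are natural, $\ln_+t\triangleq\max\{\ln t,0\}$ and $\delta\triangleq2/\alpha\in(0,1)$. Differential entropy is $\mathsf h(\cdot)$ and relative entropy is $D(\cdot\|\cdot)$. The symbols $n$ and $\mathbf n$ denote standard circular complex Gaussian scalars and vectors, independent of the signal they are added to.

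## II. System Model and Performance Metrics

The infinite network of [1] is considered. The UE is at the origin, and the RRH positions form a homogeneous Poisson point process $\Phi\subset\mathbb R^2$ of density $\lambda$. The channel of the RRH at $x$ is
$$h_x=c_x\sqrt{\ell_x},\qquad \ell_x\triangleq\|x\|^{-\alpha}.$$
The UE may hold side information $z_x\in\mathbb R$ about the fading $c_x\in\mathbb C$. The pairs $(c_x,z_x)$ are i.i.d. copies of $(c,z)$, independent of $\Phi$, with
$$0<\mu\triangleq\mathbb E(|c|^{2\delta})<\infty .$$
A constant $z$ means no side information. The received signal is
$$\mathbf y=\mathbf s+\mathbf w,\qquad \mathbf s\triangleq\lim_{r\to\infty}\sum_{x\in\Phi,\ \|x\|\le r}h_x\mathbf p_x, \tag{1}$$
where $\mathbf w$ is white complex Gaussian noise of variance $\sigma_w^2\ge0$.

**Assumption.** *The sequences $\mathbf p_x\in\mathbb C^{N_p}$ are i.i.d. across RRHs and independent of positions, fading and side information. Their common law, called the ensemble, is arbitrary, provided that the limit in (1) exists almost surely.*

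The symbols within a sequence may be dependent. Gaussian sequences, sparse sequences, random reuse of any finite codebook and random transmit powers are thus included.

An estimator is any function of $\mathbf y$ and the *environment* $\mathcal E\triangleq\{(x,\mathbf p_x,z_x)\}_{x\in\Phi}$. Its performance is measured by
$$\mathsf{MSE}_{\rm tot}\triangleq\mathbb E\sum_{x\in\Phi}|h_x-\hat h_x|^2 .$$
Lower bounds for this class also hold for CS algorithms that do not use the positions. With $z=|c|$, the class contains the oracle estimator.

For $\sigma_w^2=0$ and an optimized number of estimated channels, the oracle error in [1, Prop. 4] is asymptotic, as $N_p\to\infty$, to
$$B_{\rm or}\triangleq N_p\left(\frac{\pi\lambda\mu}{(1-\delta)N_p}\right)^{\alpha/2}. \tag{2}$$

The quantity that will replace (2) is defined through a scalar channel. Let $I(t)\triangleq I(c;\sqrt t\,c+n\mid z)$, and let $\mathsf{mmse}(t)$ be the MMSE of $c$ given $(\sqrt t\,c+n,z)$. Set
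$$M\triangleq\delta^2\int_0^\infty\frac{I(t)}{t^{1+\delta}}\,dt,\qquad B\triangleq N_p\left(\frac{\pi\lambda M}{N_p}\right)^{\alpha/2}. \tag{3}$$
If $\mathbb E|c|^2<\infty$, the I-MMSE relation $I'(t)=\mathsf{mmse}(t)$ [11] gives
$$M=\delta\int_0^\infty t^{-\delta}\,\mathsf{mmse}(t)\,dt, \tag{4}$$
which is finite because $\mathsf{mmse}(t)\le\min\{\mathbb E|c|^2,1/t\}$. For $\gamma>0$, Campbell's theorem and the substitution $t=\gamma\|x\|^{-\alpha}$ give
$$\mathbb E\sum_x I(\gamma\ell_x)=\frac{\pi\lambda M\gamma^\delta}{\delta},\qquad \mathbb E\sum_x\ell_x\,\mathsf{mmse}(\gamma\ell_x)=\pi\lambda M\gamma^{\delta-1}, \tag{5}$$
where the second identity assumes finite variance.

## III. Mean Squared Error Performance of Arbitrary Estimators

Let $I_x$ be the mutual information between $c_x$ and $\mathbf y$ under their conditional law given $\mathcal E$. Define
$$J\triangleq\mathbb E\sum_{x\in\Phi}I_x .$$

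**Lemma 1.** *For every ensemble, every law of $(c,z)$, every $N_p\ge1$ and every $\sigma_w^2\ge0$,*
$$J\le\frac\alpha2N_p. \tag{6}$$
*Equality holds if $\sigma_w^2=0$ and $\mathsf h(\mathbf s\mid\mathcal E)>-\infty$.*

*Proof:* The dilation $x\mapsto x/\sqrt q$ changes the density to $q\lambda$, acts invertibly on $\mathcal E$, and multiplies $\mathbf s$ by $q^{\alpha/4}$. Hence the limit in (1) exists at every density. By superposition, a sum of $k$ independent copies of $\mathbf s$ has the law of $k^{\alpha/4}\mathbf s$. So $\mathbf s$ is strictly stable and has finite moments of all orders below $4/\alpha$ [12].

For $\sigma>0$, let $H(\lambda,\sigma^2)\triangleq\mathsf h(\mathbf s+\sigma\mathbf n\mid\mathcal E)$. This quantity is finite, since it lies between $\mathsf h(\sigma\mathbf n)$ and the entropy of a vector with a finite fractional moment. It is also nondecreasing in $\sigma$. For $0<q<1$, the dilation therefore gives
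$$H(q\lambda,\sigma^2)=H(\lambda,q^{-\alpha/2}\sigma^2)+\frac\alpha2N_p\ln q\ \ge\ H(\lambda,\sigma^2)+\frac\alpha2N_p\ln q. \tag{7}$$

Suppose first that $\sigma_w>0$. Place each RRH in a set $R$ independently with probability $\epsilon$, and let $\mathbf s_R$ be the contribution of $R$ to $\mathbf s$. Conditionally on $(\mathcal E,R)$ the fading variables are independent, so
$$\sum_{x\in R}I_x\le I\big((c_x)_{x\in R};\mathbf y\big)=\mathsf h(\mathbf y)-\mathsf h(\mathbf y-\mathbf s_R). \tag{8}$$
The RRHs outside $R$ form a network of density $(1-\epsilon)\lambda$, independent of those in $R$. Averaging (8) and using (7) yields
$$\epsilon J\le H(\lambda,\sigma_w^2)-H((1-\epsilon)\lambda,\sigma_w^2)\le-\frac\alpha2N_p\ln(1-\epsilon).$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (6). The case $\sigma_w=0$ follows by letting $\sigma_w\to0$, using the lower semicontinuity of mutual information and Fatou's lemma.

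Under the conditions for equality, the dilation shows that the middle term of (8) has mean exactly $-\frac\alpha2N_p\ln(1-\epsilon)$. By the chain rule and independence, that term is at most
$$\sum_{x\in R}I(c_x;\,h_x\mathbf p_x+\mathbf s-\mathbf s_R).$$
By the Mecke formula [13], the mean of this sum is $\epsilon/(1-\epsilon)$ times the value of $J$ at density $(1-\epsilon)\lambda$. Without noise, $J$ is invariant under dilation. Letting $\epsilon\to0$ gives $J\ge\frac\alpha2N_p$. ∎

*Remark*: It is essential that (6) counts the information about each channel separately. For continuous fading and no noise, the joint information about all channels is typically infinite.

The budget is converted into an error bound by comparing $\mathbf y$ with a fictitious Gaussian observation of each channel.

**Proposition 2.** *For every ensemble, every law of $(c,z)$, every $N_p\ge1$, every $\sigma_w^2\ge0$ and every estimator,*
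$$\mathsf{MSE}_{\rm tot}\ge\kappa_\alpha B,\qquad\text{where}\quad \kappa_\alpha\triangleq\left(1-\frac2\alpha\right)^{\alpha/2-1}>\frac1e. \tag{9}$$
*In particular, $\mathsf{MSE}_{\rm tot}=\infty$ if $M=\infty$.*

*Proof:* Fix $\gamma>0$ and let $r_x\triangleq\sqrt\gamma\,h_x+n$. Condition on $\mathcal E$, and let $D_x$ be the conditional mean squared error of $\hat h_x$. Since the Gaussian law maximizes entropy for a given second moment,
$$I(c_x;r_x\mid\mathbf y)\le\mathsf h(r_x-\sqrt\gamma\,\hat h_x)-\mathsf h(n)\le\ln(1+\gamma D_x)\le\gamma D_x .$$
The chain rule then gives $I(c_x;r_x)\le I_x+\gamma D_x$. Summing over $x$, averaging, and using (5) and (6),
$$\frac{\pi\lambda M\gamma^\delta}{\delta}\le\frac{N_p}{\delta}+\gamma\,\mathsf{MSE}_{\rm tot}.$$
This settles the case $M=\infty$, and the case $M=0$ is trivial. Otherwise, choose $\gamma$ so that $\pi\lambda M\gamma^\delta=N_p/(1-\delta)$. Then
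$$\mathsf{MSE}_{\rm tot}\ge \frac{N_p}{(1-\delta)\gamma}=\kappa_\alpha B.$$
Finally, $\kappa_\alpha^{-1}=(1+1/b)^b<e$ with $b=\alpha/2-1$. ∎

The next result shows that at most the factor $\kappa_\alpha$ has been lost.

**Proposition 3.** *Let $\sigma_w^2=0$, fix a law of $(c,z)$ with $\mathbb E|c|^2<\infty$ and $M>0$, and let $\mathbf p_x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The smallest $\mathsf{MSE}_{\rm tot}$ over all estimators is $(1+o(1))B$ as $N_p\to\infty$.*

*Proof:* See Appendix A. ∎

The estimator in the proof nulls the nearest RRHs and runs a bounded number of approximate message passing (AMP) iterations on $\mathcal O(N_p)$ others. It then recovers the nulled channels by LS.

Let $\mathsf{MSE}^*$ be the infimum of $\mathsf{MSE}_{\rm tot}$ over all ensembles and estimators. For no noise and a fading law as in Prop. 3, the two propositions give
$$\kappa_\alpha B\le\mathsf{MSE}^*\le(1+o(1))B. \tag{10}$$
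The gap closes for Rayleigh fading, with or without *known* shadowing.

**Proposition 4.** *Suppose that $c$ is $\mathcal{CN}(0,z)$ given $z$, with $0<\mathbb Ez<\infty$. Then $\mathsf{MSE}_{\rm tot}\ge B$ for every ensemble, estimator and $N_p$. For $\sigma_w^2=0$,*
$$\lim_{N_p\to\infty}\frac{\mathsf{MSE}^*}{B_{\rm or}}=\Gamma(2-\delta)^{\alpha/2}. \tag{11}$$

*Proof:* Given $\mathcal E$, the vector $\mathbf y-h_x\mathbf p_x$ is circular Gaussian and independent of $h_x$. For estimating $h_x$, observing $\mathbf y$ is thus equivalent to observing $\sqrt{G_x}\,h_x+n$. Here $G_x\in[0,\infty]$ depends only on $\mathbf p_x$ and on the environment of the other RRHs.

By the Mecke formula, in mean sums over $\Phi$ the variable $G_x$ may be replaced by a variable $G$ that is independent of $z_x$ and whose law does not depend on $x$. By (5) and (6),
$$\pi\lambda M\,\mathbb E(G^\delta)\le N_p,\qquad \mathsf{MSE}_{\rm tot}\ge\pi\lambda M\,\mathbb E(G^{\delta-1}).$$
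Since $G^{\delta-1}=(G^\delta)^{1-\alpha/2}$ is convex and decreasing in $G^\delta$, Jensen's inequality gives $\mathsf{MSE}_{\rm tot}\ge B$.

In this case $\mathsf{mmse}(t)=\mathbb E\big(z/(1+tz)\big)$, so (4) gives
$$M=\Gamma(1+\delta)\Gamma(1-\delta)\,\mathbb E(z^\delta)=\Gamma(1-\delta)\mu.$$
Equation (11) follows from Prop. 3 and (2). ∎

The ratio in (11) is below one. Thus, under Rayleigh fading, an estimator that knows only the distances can slightly outperform the oracle estimator. Keeping the oracle as well brings a bounded gain.

**Proposition 5.** *Let $c$ be circularly symmetric, and let the UE know every position and every modulus $|h_x|$. For every ensemble, estimator and $N_p$,*
$$\frac{\mathsf{MSE}_{\rm tot}}{B_{\rm or}}\ge\left(\frac{1-\delta}2\right)^{\alpha/2-1}\big(\Gamma(1+\delta)\Gamma(2-\delta)\big)^{\alpha/2}. \tag{12}$$

*Proof:* Take $z=|c|$. A change of variable in (3) gives $M=\mu M_\circ$, where $M_\circ$ is the value of $M$ for the input $e^{\mathrm i\theta}$ with $\theta$ uniform.

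For this input a van Trees type argument applies. Let
$$r=\sqrt t\,e^{\mathrm i\theta}+n,\qquad W=e^{-\mathrm i\theta}\,\mathbb E(e^{\mathrm i\theta}\mid r),\qquad q=1-\mathsf{mmse}(t).$$
Then $q=\mathbb E|W|^2=\mathbb E(\mathrm{Re}\,W)$. The score $\partial_\theta\ln p(r\mid\theta)$ has second moment $2t$. Integration by parts over the circle gives
$$q=\mathbb E\big(\mathrm{Im}\,W\cdot\partial_\theta\ln p(r\mid\theta)\big).$$
Hence $q^2\le2t\,\mathbb E\big((\mathrm{Im}\,W)^2\big)\le2t(q-q^2)$, that is, $\mathsf{mmse}(t)\ge1/(1+2t)$. By (4),
$$M_\circ\ge2^{\delta-1}\Gamma(1+\delta)\Gamma(1-\delta),$$
and (12) follows from (9). ∎

Without side information, $M$ is no longer controlled by $\mu$.

**Proposition 6.** *Let $z$ be constant, and define*
$$X\triangleq|c|^{2\delta}/\mu,\qquad Z\triangleq\mathbb E\big(X(\ln_+X)^{1-\delta}\big).$$
*For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\eta$, such that*
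$$(1-\eta)\delta Z-C\le\left(\frac B{B_{\rm or}}\right)^{\delta}\le(1+\eta)\delta Z+C. \tag{13}$$

*Proof:* See Appendix B. ∎

These results bear on the conclusions of [1] as follows.

- The exponents of $\lambda$ and $N_p$ in (2) cannot be improved by any ensemble or estimator, as long as $M>0$.
- Fading laws with the same moment $\mu$ can have arbitrarily different performance limits once the oracle is removed. By (10) and (13), $\mu$ must be replaced by $\mu(1+Z)$, up to constants depending on $\alpha$.
- For a fixed law with finite variance, (4) gives $(1-\delta)M\to\mathbb E\,\mathrm{Var}(c\mid z)$ as $\alpha\to2$. If this limit is positive, the error at fixed $N_p$ grows at least as $1/(\alpha-2)$. The degradation at small path loss exponents found in [1] thus affects every scheme in the present class.

## IV. Numerical Results

All values below are evaluations of the formulas of Section III. No simulation is involved.

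*1) Room for improvement*: The table lists the three explicit constants. At $\alpha=4$, no ensemble asymptotically improves on complex Gaussian training by more than a factor of two, for any finite-variance fading and no noise. The Rayleigh optimum is $\pi/4$ times the oracle formula, and the oracle-aided bound is $\pi^2/64$ times that formula.

| $\alpha$ | $\kappa_\alpha$ in (9) | Rayleigh optimum (11) | Oracle-aided bound (12) |
|---|---|---|---|
| 2.5 | 0.669 | 0.899 | 0.462 |
| 3 | 0.577 | 0.844 | 0.295 |
| 4 | 0.500 | 0.785 | 0.154 |
| 5 | 0.465 | 0.755 | 0.092 |

*2) Unknown shadowing and blockage*: Let $c=e^{\varsigma\xi/2}c'$, with $\xi\sim\mathcal N(0,1)$ and $c'\sim\mathcal{CN}(0,1)$ independent. Under the law tilted by $X$, the variable $\ln X$ is a $\mathcal N(\delta^2\varsigma^2/2,\delta^2\varsigma^2)$ variable plus an integrable term whose law does not depend on $\varsigma$. Hence $Z\sim(\delta^2\varsigma^2/2)^{1-\delta}$, and (13) gives
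$$\frac B{B_{\rm or}}\sim\delta^{\alpha/2}\left(\frac{\delta^2\varsigma^2}2\right)^{\alpha/2-1},\qquad\varsigma\to\infty .$$
By (9), matching the oracle formula requires training that is longer by a factor of order at least $\varsigma^2$. Similarly, if each Rayleigh link is unblocked with probability $q$ and is zero otherwise, then
$$\frac{B}{B_{\rm or}}\sim\delta^{\alpha/2}\big(\ln(1/q)\big)^{\alpha/2-1},\qquad q\to0.$$

*3) An infinite gap*: Let $2<\alpha\le4$, and let $c$ be circularly symmetric with
$$\mathbb P(|c|^{2\delta}>t)\sim\frac1{t(\ln t)^{2-\delta}},\qquad t\to\infty .$$
Then $\mu<\infty$ and $\mathbb Ec=0$. All fading assumptions of [1] hold, so the noise-free oracle error tends to zero as $N_p$ grows. However, $Z=\infty$. By Props. 2 and 6, every estimator without side information has infinite $\mathsf{MSE}_{\rm tot}$, for every ensemble and every $N_p$.

## V. Conclusion

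In a Poisson CRAN with randomly assigned training sequences, each training symbol provides on average at most $\alpha/2$ nats about the individual channels. For no noise, known distances and finite-variance fading, this determines the best asymptotic estimation error within a factor $e$, and exactly under Rayleigh fading. The oracle formula of [1] is close to the limit in the Rayleigh case, but can be arbitrarily optimistic under unknown shadowing. Whether $\kappa_\alpha$ can be replaced by one for every fading law remains open.

## Appendix A: Proof of Proposition 3

Write $m=N_p$. The points $u_x\triangleq\pi\lambda\|x\|^2/m$ form a Poisson process of rate $m$ on $(0,\infty)$. Put
$$g_x\triangleq u_x^{-\alpha/4}c_x=\big(m/(\pi\lambda)\big)^{\alpha/4}h_x,$$
and rescale $\mathbf y$ to $\sum_xg_x\mathbf p_x$.

For $\gamma\ge0$, let $\tilde g_x\triangleq\sqrt\gamma\,g_x+n_x$, with independent noises $n_x$. Let $e_m(\gamma)$ be $1/m$ times the mean sum over $x$ of the MMSE of $g_x$ given $(\mathbf y,\mathcal E,\tilde g_x)$. If $\mathbf y$ is withheld, the corresponding quantity is
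$$\psi(\gamma)\triangleq\int_0^\infty u^{-\alpha/2}\,\mathsf{mmse}(\gamma u^{-\alpha/2})\,du=M\gamma^{\delta-1}.$$
Let $\gamma_*\triangleq M^{-\alpha/2}$, so that
$$\psi(\gamma_*)=M^{\alpha/2},\qquad\int_0^{\gamma_*}\psi(\gamma)\,d\gamma=\frac1\delta. \tag{14}$$
The proposition is equivalent to $e_m(0)\to\psi(\gamma_*)$. It is first shown that
$$\limsup_{m\to\infty}e_m(\gamma)\le\psi(\gamma+\gamma_*)\qquad\text{for every }\gamma\ge0. \tag{15}$$
The following known state evolution result is used. It is the single-antenna case of [14, Theorem 1].

**Lemma 7** ([14]). *Let $\mathbf y'=\mathbf A\mathbf g+\sigma\mathbf n\in\mathbb C^L$, where $\mathbf A,\mathbf g,\mathbf n$ are independent and $\mathbf A$ has i.i.d. $\mathcal{CN}(0,1/L)$ entries. The entries of $\mathbf g$ are independent and form finitely many classes. Class $j$ has $\beta_jL$ entries, each distributed as a bounded variable $g^{(j)}$. For differentiable Lipschitz maps $f_{j,t}:\mathbb C\to\mathbb C$, set*
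$$\tau_1=\sigma^2+\sum_j\beta_j\mathbb E|g^{(j)}|^2,\qquad\tau_{t+1}=\sigma^2+\sum_j\beta_j\mathbb E\big|g^{(j)}-f_{j,t}(g^{(j)}+\sqrt{\tau_t}\,n)\big|^2. \tag{16}$$
*Starting from $\hat{\mathbf g}^1=\mathbf 0$ and $\mathbf v^0=\mathbf 0$, iterate*
$$\mathbf v^t=\mathbf y'-\mathbf A\hat{\mathbf g}^t+b_t\mathbf v^{t-1},\qquad\mathbf r^t=\hat{\mathbf g}^t+\mathbf A^H\mathbf v^t,\qquad\hat{\mathbf g}^{t+1}=f_t(\mathbf r^t).$$
*Here $f_t$ applies $f_{j,t}$ to each entry of class $j$, and $b_{t+1}=\sum_j\beta_j\mathbb Ef'_{j,t}(g^{(j)}+\sqrt{\tau_t}\,n)$, with $f'$ the Wirtinger derivative. Then, for fixed $t$, there is a standard Gaussian $\mathbf n'$ independent of $\mathbf g$ such that*
$$\mathbb E\|\mathbf r^t-\mathbf g-\sqrt{\tau_t}\,\mathbf n'\|^2=\mathcal O(1),\qquad L\to\infty .$$

*1) Choice of parameters*: Fix $\gamma\ge0$, $\bar\tau>1/\gamma_*$ and $\rho\in(M\bar\tau^{-\delta},1)$. For small $\epsilon>0$, put
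$$\sigma^2\triangleq\frac{\mathbb E|c|^2}{1-3\epsilon}\int_{1/\epsilon}^\infty u^{-\alpha/2}\,du .$$
Since $\sigma^2\to0$ as $\epsilon\to0$, every sufficiently small $\epsilon$ satisfies
$$\sigma^2+\frac{\psi(1/\tau)}{1-4\epsilon}\le\rho\tau\qquad\text{for all }\tau\ge\bar\tau. \tag{17}$$

Partition the pairs $(u,z)$ with $\epsilon<u\le1/\epsilon$ into finitely many classes. Let $\nu_j>0$ be the measure of class $j$ under $du\otimes\mathbb P_z$, and let $g^{(j)}$ have the law of $g_x$ within that class. Choose rational numbers
$$\beta_j\in\left(\frac{\nu_j}{1-3\epsilon},\frac{\nu_j}{1-4\epsilon}\right).$$
The value $\tau_1$ in (16) has an upper bound that does not depend on the partition. Set $\bar\tau_t\triangleq\bar\tau\rho^{t-T}$, with $T$ so large that $\bar\tau_1$ exceeds this bound.

Let $\psi_{\mathcal P}(\gamma')$ be the $\nu_j$-weighted sum of the MMSEs of $g^{(j)}$ given $\sqrt{\gamma'}g^{(j)}+n$. Along refining partitions that generate the Borel sets, martingale convergence shows that $\psi_{\mathcal P}(\gamma')$ tends to the integral defining $\psi(\gamma')$, restricted to $(\epsilon,1/\epsilon]$. This limit is strictly below $\psi(\gamma')$, because $M>0$ implies $\mathsf{mmse}(t)>0$ for all $t$. Fix a partition for which $\psi_{\mathcal P}<\psi$ at the points $1/\bar\tau_1,\dots,1/\bar\tau_T$ and $\gamma+1/\bar\tau$.

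The maps $f_{j,t}$ are now chosen inductively. Suppose $\tau_t\le\bar\tau_t$, so that $\psi_{\mathcal P}(1/\tau_t)<\psi(1/\bar\tau_t)$. Smooth compactly supported functions approximate the posterior means in mean square. By (17), the $f_{j,t}$ can therefore be chosen with $\tau_{t+1}\le\rho\bar\tau_t=\bar\tau_{t+1}$. It follows that $\tau_T\le\bar\tau$.

*2) Reduction to Lemma 7*: Let $k=\lceil3\epsilon m\rceil$. An RRH is called *near* if $u_x\le\epsilon$ and it is among the $k$ nearest. Let $L$ be the largest integer not exceeding $m-k$ for which all $\beta_jL$ are integers. Then $L/m\to1-3\epsilon$.

The UE projects $\mathbf y$ onto an $L$-dimensional subspace that depends only on the sequences of the near RRHs and is orthogonal to them. It then divides by $\sqrt L$. The sequences of all other RRHs become independent $\mathcal{CN}(\mathbf 0,\mathbf I/L)$ vectors $\mathbf a_x$.

Next, each class is brought to exactly $\beta_jL$ members. If it has more, a uniformly random subset of that size is retained. If it has fewer, the UE simulates the missing members and adds their signals to the observation. RRHs that are neither near nor retained are called *ignored*, and their channels are estimated by zero. The observation becomes
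$$\mathbf y'=\mathbf A\mathbf g+\sqrt V\,\mathbf n,\qquad V\triangleq\frac1L\sum_{x\text{ ignored}}|g_x|^2,$$
with $\mathbf A,\mathbf g,V,\mathbf n$ independent.

The three kinds of ignored RRHs contribute to $V$ as follows.

- Those with $u_x>1/\epsilon$ contribute a term that converges in mean to $\sigma^2$, by the law of large numbers.
- The surplus class members have expected number $o(m)$, and so contribute $o(1)$ in mean.
- An RRH at $u\le\epsilon$ is not near with probability at most $(emu/k)^k\le(eu/(3\epsilon))^k$. For $k\ge\alpha/2$, these RRHs contribute at most $(m/L)\,\mathbb E|c|^2\,\epsilon^{1-\alpha/2}(e/3)^k=o(1)$ in mean.

Hence $\mathbb E|V-\sigma^2|\to0$.

*3) Error of the retained channels*: Suppose for the moment that the $g^{(j)}$ are bounded and $V=\sigma^2$. By Lemma 7, $\mathbf r^T$ equals $\mathbf g+\sqrt{\tau_T}\,\mathbf n'$ up to an error of bounded total mean energy. Combining each entry linearly with its $\tilde g_x$ gives a Gaussian observation with signal-to-noise ratio $\gamma+1/\tau_T\ge\gamma+1/\bar\tau$. Sufficiently accurate Lipschitz approximations of the posterior means then give an estimate with
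$$\limsup_{L\to\infty}\frac1L\,\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2\le\frac{\psi(\gamma+1/\bar\tau)}{1-4\epsilon}. \tag{18}$$

In general, apply Lemma 7 to $\mathbf A\mathbf g_K+\sigma\mathbf n$, where $\mathbf g_K$ is $\mathbf g$ with the entries of modulus above $K$ set to zero. All scalar maps are kept fixed, and the $b_t$ are computed for the truncated laws. Since the maps are Lipschitz, the values (16) and the final error converge to their untruncated values as $K\to\infty$.

The output is Lipschitz in $(\mathbf y',\tilde{\mathbf g})$ with constant at most $C(1+\|\mathbf A\|_{\rm op})^{2T}$, where $C$ depends on neither $K$ nor $L$. Every moment of $\|\mathbf A\|_{\rm op}$ is bounded in $L$. By independence, feeding the algorithm the true inputs changes its output by a vector of mean energy at most
$$C'\big(\mathbb E\|\mathbf g-\mathbf g_K\|^2+L\,\mathbb E|V-\sigma^2|\big).$$
Letting $L\to\infty$ and taking $K$ large shows that (18) holds in general, up to an arbitrarily small additive term.

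*4) Error of the near channels*: For $\gamma>0$, the estimates $\tilde g_x/\sqrt\gamma$ add at most $k/(m\gamma)\to3\epsilon/\gamma$ to the normalized error.

For $\gamma=0$, let $\mathbf P_0$ contain the $k_0\le k$ near sequences. The UE subtracts the other estimated signals from $\mathbf y$ and applies the pseudoinverse $\mathbf P_0^+$. The resulting error is
$$\sum_{x\text{ not near}}(g_x-\hat g_x)\,\mathbf P_0^+\mathbf p_x .$$
Given the positions and $\mathbf P_0$, the vectors $\mathbf P_0^+\mathbf p_x$ are i.i.d. $\mathcal{CN}(\mathbf 0,(\mathbf P_0^H\mathbf P_0)^{-1})$. They are independent of the $\mathbf a_x$, and hence of the errors $g_x-\hat g_x$, whose law does not depend on $\mathbf P_0$. Moreover,
$$\mathbb E\big(\mathrm{tr}(\mathbf P_0^H\mathbf P_0)^{-1}\mid k_0\big)=\frac{k_0}{m-k_0}.$$
The near channels therefore multiply the total error by at most $m/(m-k)\to1/(1-3\epsilon)$.

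The ignored channels contribute at most $\sigma^2+o(1)$ to the normalized error. Letting $\epsilon\to0$ and then $\bar\tau\downarrow1/\gamma_*$ proves (15).

*5) Matching lower bound*: The estimator just constructed exhausts the budget of Lemma 1, which permits an area argument in the style of [15]. Given $\mathcal E$,
$$I(g_x;\tilde g_x)-I(g_x;\tilde g_x\mid\mathbf y)=I(\tilde g_x;\mathbf y)\le I_x .$$
Apply the I-MMSE relation to both terms on the left, sum over $x$, average, and let $\gamma\to\infty$. By (6),
$$\int_0^\infty\big(\psi(\gamma)-e_m(\gamma)\big)\,d\gamma\le\frac1\delta .$$
The integrand is nonnegative and $e_m$ is nonincreasing. For every $\eta>0$, therefore,
$$\eta\,e_m(0)\ge\int_0^\eta e_m\ge\int_0^\eta\psi+\int_\eta^\infty(\psi-e_m)-\frac1\delta .$$
By Fatou's lemma and (15), the lower limit of the last integral is at least
$$\int_\eta^\infty\big(\psi(\gamma)-\psi(\gamma+\gamma_*)\big)\,d\gamma=\int_\eta^{\eta+\gamma_*}\psi .$$
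Together with (14), this gives
$$\liminf_{m\to\infty}e_m(0)\ge\frac1\eta\int_{\gamma_*}^{\gamma_*+\eta}\psi .$$
Letting $\eta\to0$, and using (15) at $\gamma=0$, yields $e_m(0)\to\psi(\gamma_*)$. ∎

## Appendix B: Proof of Proposition 6

By (2) and (3), $(B/B_{\rm or})^\delta=(1-\delta)M/\mu$. This ratio is invariant under scaling of $c$, so let $\mu=1$.

Write $s\triangleq t|c|^2$ and $\Lambda\triangleq\ln_+X$, and note that $s^\delta=t^\delta X$. Changing the integration variable from $t$ to $s$ gives
$$\delta^2\int_0^\infty\frac{\mathbb E\min\{s,\Lambda\}}{t^{1+\delta}}\,dt=\frac{\delta Z}{1-\delta},\qquad \delta^2\int_0^\infty\frac{\mathbb E\ln(1+s)}{t^{1+\delta}}\,dt=\frac{\pi\delta}{\sin\pi\delta}. \tag{19}$$
For a law $Q$ on $\mathbb C$, let $d_Q\triangleq D(\mathcal{CN}(\sqrt t\,c,1)\,\|\,Q)$, viewed as a function of $c$. Then $I(t)\le\mathbb Ed_Q$, with equality when $Q$ is the law $Q_t$ of $\sqrt t\,c+n$.

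*1) Upper bound*: Let $Q'$ have density $\pi^{-1}(1+|r|^2)^{-2}$, and take
$$Q=(1-\beta)\,\mathcal{CN}(0,1)+\beta Q',\qquad\beta=\tfrac12\min\{1,t^{(1+\eta)\delta}\}.$$
Bounding $Q$ from below by each of its two components gives
$$d_Q\le s+2\beta,\qquad d_Q\le\ln(1/\beta)+2\ln(2+s)-1 .$$
For $s\ge1$, one has $\ln(1/\beta)\le\ln2+(1+\eta)\Lambda$ and $2+s\le(1+s)^2$. For $s\le1$, one has $s\le2\ln(1+s)$. In both cases,
$$d_Q\le(1+\eta)\min\{s,\Lambda\}+4\ln(1+s)+2\beta .$$
The integral $\int_0^\infty\beta\,t^{-1-\delta}dt$ is finite and depends only on $\alpha$ and $\eta$. The upper bound in (13) follows from (3) and (19).

*2) Lower bound*: Choose $K>0$ with $e^{-K^2}\le\eta/2$. Choose $s_0\ge(K+1)^2$ such that $(\sqrt s-K-1)^2\ge(1-\eta/2)s$ for all $s\ge s_0$.

Fix a value of $c$ with $s\ge s_0$ and $X\ge1$, and let $\mathcal B=\{r:|r|>\sqrt s-K\}$. This set has probability at least $1-\eta/2$ under $\mathcal{CN}(\sqrt t\,c,1)$. For an independent copy $c'$ of the fading, Markov's inequality gives $\mathbb P(t|c'|^2>1)\le t^\delta=s^\delta e^{-\Lambda}$. Hence
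$$Q_t(\mathcal B)\le s^\delta e^{-\Lambda}+e^{-(\sqrt s-K-1)^2}\le2s^\delta e^{-(1-\eta/2)\min\{s,\Lambda\}} .$$
The data processing bound $D(P\|Q)\ge P(\mathcal B)\ln(1/Q(\mathcal B))-\ln2$ then gives
$$d_{Q_t}\ge(1-\eta)\min\{s,\Lambda\}-\ln(4s).$$

In the remaining cases, either $\Lambda=0$ or $s<s_0$. Since $d_{Q_t}\ge0$, there is a constant $C_\eta$ such that, for all $c$ and $t$,
$$d_{Q_t}\ge(1-\eta)\min\{s,\Lambda\}-C_\eta\ln(1+s).$$
The lower bound in (13) follows from (3) and (19). ∎
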